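# The Minimax Regret Exponent of Contextual Bandits with Many Costly Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker who pays for information must learn both what to observe and how to act. Known regret bounds for the general problem are exponential in the number $D$ of available observations, and Atan and van der Schaar asked for polynomial ones. We show that positive costs alone make this possible. With no assumption on the distribution or on the bounded reward function, our algorithm has regret $\tilde O(D^{1/(\kappa+2)}T^{(\kappa+1)/(\kappa+2)})$ against the best sequential observation policy. Here $\kappa$ is an explicit function of the smallest cost and the numbers of states and actions. We prove that both exponents are exact when observations have sufficiently many states. For any number of states, we determine the best exponent to first order as the cost tends to zero. Finally, with a cap of $m$ observations per decision, we show that a bound $\mathrm{poly}(D)\,T^{1-\Omega(1)}$ is possible in general if and only if $\min\{m,D/m\}$ is bounded.

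## 1 Introduction

A physician can choose among hundreds of tests, and a website can buy thousands of attributes of a user. Each result affects what is worth buying next, and the value of these purchases has to be learned from experience. Atan and van der Schaar (2016) modelled this as the contextual multi-armed bandit (MAB) with costly observations. Their regret bounds contain the square root of the number of partial states. With $D$ observations of $X$ states each, that number is $(X+1)^D$, so the bounds say nothing until the horizon $T$ is exponential in $D$. They left polynomial dependence on $D$ as an open problem.

When observations are free, exponential dependence is unavoidable, because each of the $X^D$ contexts may have its own best action. Costs change this. They restrict the oracle as well as the learner, and they force the optimal policy to be close to a small decision tree. With $A$ actions, costs at least $c$, and at most $x$ inconclusive states per observation, the role of the dimension is played by

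$$\kappa=\max\Big\{1,\ \frac{\log x}{-\log\big(1-\frac{cA}{A-1}\big)}\Big\}.$$

Our algorithm occasionally buys every observation. The main difficulty is to prove that no more economical way of exploring improves its exponent. A learner could search only near good policies, or abandon a test sequence partway. It could also recognize useful tests from repeated outcomes, long before learning how to interpret them. Our lower bound must defeat all of these strategies.

Our contributions are as follows.

1. We prove regret $\tilde O(D^{1/(\kappa+2)}T^{(\kappa+1)/(\kappa+2)})$, also for arbitrary fixed sequences of contexts and rewards (Theorem 1).
2. We prove a lower bound with the same exponents (Theorem 2). For sufficiently many states, this determines the minimax exponent of the original, unrestricted model.
3. We find the best exponent to first order in $c$ for every number of states, including binary tests (Theorem 3).
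4. We characterize the caps on the number of observations that allow polynomial regret (Theorem 4).

## 2 Related Work

### 2.1 MAB Literature

Ghoorchian et al. (2023) extend the simultaneous model of Atan and van der Schaar to changing environments, and Odeh et al. (2026) study a global budget. Online probing (Zolghadr et al., 2013) is the corresponding prediction problem. The general guarantees in these works depend exponentially on $D$. Polynomial bounds are known under structural restrictions, for instance against sparse linear predictors (Foster et al., 2016). Our benchmark is unrestricted. Our rate in $T$ is that of a Lipschitz contextual bandit in dimension $\kappa$ (Slivkins, 2011), although we assume no smoothness.

### 2.2 MDP Literature

The closest work on sequential testing is that of Chen and Al Kontar (2025), in which the reward function is known but rewards are not observed. They prove a lower bound $\Omega(T^{2/3})$ and an upper bound $\tilde O(D|\mathcal P|^{1/3}T^{2/3})$, where the support size $|\mathcal P|$ can be $X^D$. Their lower bound comes from the missing rewards. Ours holds even when all rewards are shown.

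Our algorithm combines the regret decomposition of Zinkevich et al. (2007) with label-efficient sampling (Cesa-Bianchi et al., 2005). Geometric tails for sequential tests are classical (Stein, 1946), and truncating a tree of small average depth is a standard device. We need a sharp version that controls depth and branching together.

### 2.3 Budgeted Learning

Greiner et al. (2002) learn cost-sensitive active classifiers that make a constant number of tests, and prove computational hardness in more general settings. They do not study regret. Our lower bounds borrow moment matching from functional estimation (Lepski et al., 1999), set systems with small intersections (Nisan and Wigderson, 1994), and additive secret sharing.

## 3 Contextual Bandits with Sequential Costly Observations

### 3.1 Problem Formulation

There are $A\ge2$ actions and $D$ observations, each with at most $X$ states. Observation $i$ has a known cost $c_i\in[c,1]$, measured in units of reward. At each time $t\le T$:

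1. The environment draws a state vector $\phi_t$ from an unknown distribution $p$, and rewards $r_t(a)\in[0,1]$ with unknown means $\bar r(a,\phi_t)$. Draws are independent over time.
2. The decision-maker reads at most $m$ coordinates of $\phi_t$, one after another, and pays for each.
3. She takes an action $a_t$ and sees $r_t(a_t)$.

Unless stated otherwise, $m=D$.

A *partial state* $\psi$ records the states of a set $\operatorname{dom}(\psi)$ of observations. We write $|\psi|$ for the size of this set, $c(\psi)$ for its cost, and $p(\psi)$ for the probability that $\phi_t$ is consistent with $\psi$. A policy $\pi$ is a decision tree of depth at most $m$ whose nodes are partial states. Its gain $V(\pi)$ is its expected reward minus its expected cost. With $V^*=\max_\pi V(\pi)$, the regret is

$$\operatorname{Reg}_T=TV^*-\mathbb E\sum_{t=1}^T\big(r_t(a_t)-\text{cost paid at time }t\big).$$

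A state of an observation is *conclusive* if a single action maximizes $\bar r(\cdot,\phi)$ for every $\phi$ in the support of $p$ that has this state. A positive biopsy is an example. Let $\mathcal C(X,x)$ be the class of instances in which each observation has at most $x$ inconclusive states. The learner is not told which states these are. The unrestricted model is $\mathcal C(X,X)$.

Put

$$B=1-\frac1A,\qquad q=1-\frac cB,\qquad \kappa_x=\max\Big\{1,\frac{\log x}{\log(1/q)}\Big\},\qquad \alpha_x=\frac1{\kappa_x+2}.$$

We assume $0<c<B$, since no observation is worth buying when $c\ge B$. We call $X$ *large* if $x=X-A\ge2$ satisfies $x\kappa_x\ge 2A^3/c^2$. Constants may depend on $A,X,c$, but never on $D,T,m$.

### 3.2 Sequential Truncated Observation Selection (Seq-TOS)

Seq-TOS has a depth parameter $n$ and an exploration rate $\nu$. Every partial state with $|\psi|\le\min\{n,m\}$ has a set of *options*. These are the actions and, if $|\psi|<\min\{n,m\}$, the unread observations. Each such $\psi$ runs its own copy of exponential weights, with current distribution $\mu_{t,\psi}$ over its options.

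For $\psi$ consistent with $\phi_t$, define losses recursively by

$$\ell_t(\psi,a)=c(\psi)+1-r_t(a),\qquad \ell_t(\psi,i)=L_t\big(\psi\cup(i,\phi_t[i])\big),\qquad L_t(\psi)=\sum_o\mu_{t,\psi}(o)\,\ell_t(\psi,o).$$

For inconsistent $\psi$, these quantities are zero.

> **Algorithm 1 (Seq-TOS).** At each time $t$:
>
> - With probability $1-\nu$, start at the empty partial state and follow options drawn from the $\mu_{t,\psi}$ until an action is taken. Make no update.
> - With probability $\nu$, read a uniformly random set $I_t$ of $m$ observations and take a uniformly random action $a_t$. Compute $\hat\ell_t,\hat L_t$ by the recursion above, starting from
> $$\hat\ell_t(\psi,a)=A\,\frac{\binom D{|\psi|}}{\binom m{|\psi|}}\,\mathbf 1\{a=a_t,\ \operatorname{dom}(\psi)\subseteq I_t\}\,\ell_t(\psi,a).$$
> Feed $\hat\ell_t(\psi,\cdot)$ to the copy at each consistent $\psi$ with $\operatorname{dom}(\psi)\subseteq I_t$.

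All estimates vanish at partial states whose domain is not contained in $I_t$. The update therefore uses only observed data.

### 3.3 Regret Bounds for Seq-TOS

Let $\rho=1$ if $m=D$, and $\rho=eD/m$ otherwise.

**Theorem 1.** *Suppose that the instance belongs to $\mathcal C(X,x)$, or that $X$ is large and $x=X-A$. For $D<T$, set*

$$\bar\kappa=\kappa_x+\frac{2\log\rho}{\log(1/q)},\qquad \varepsilon=\Big(\frac DT\Big)^{1/(\bar\kappa+2)},\qquad n=\Big\lceil\frac{\log(1/\varepsilon)}{\log(1/q)}\Big\rceil,\qquad \nu=\frac\varepsilon D.$$

*Then Seq-TOS has regret $O(\rho\,\varepsilon T\log^{5/2}T)$. In particular, for $m=D$,*

$$\operatorname{Reg}_T=O\big(D^{\alpha_x}T^{1-\alpha_x}\log^{5/2}T\big).$$

*The same holds for any fixed sequence $(\phi_t,r_t)_{t\le T}$, with $p$, $\bar r$ and $V^*$ defined by its empirical distribution.*

The choice $x=X$ is always allowed, so the theorem applies to every instance. All proofs are in the supplementary material.

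## 4 Limits of Learning with Costly Observations

### 4.1 The Minimax Exponent

**Theorem 2.** *Let $x\ge2$ and $X=x+A$. For every $\tau>0$ there is a constant $C$ with the following property. If $T/D\ge C$ and $D\ge C\log(T/D)$, then every algorithm has*

$$\operatorname{Reg}_T\ge T\,(D/T)^{\alpha_x+\tau}$$

*on some instance of $\mathcal C(X,x)$. This holds with all costs equal to $c$, and even if the rewards of all actions are shown after each decision.*

**Corollary.** *Let $x=X-A\ge2$, and let $T/D\to\infty$ and $D/\log T\to\infty$. The minimax regret over $\mathcal C(X,x)$ is*

$$D^{\frac1{\kappa_x+2}}\;T^{\frac{\kappa_x+1}{\kappa_x+2}+o(1)}.$$

*If $X$ is large, this is also the minimax regret of the unrestricted model.*

Taking $T=\lfloor De^{D/C}\rfloor$ in Theorem 2 shows that any bound $f(D)\,T^{1-\alpha}$ with $\alpha>\alpha_x$ needs $f(D)=e^{\Omega(D)}$. Thus every improvement of our exponent, and in particular every $\sqrt T$ bound, requires exponential dependence on $D$.

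The proof hides one useful panel of tests among many decoys. Each panel has an unknown table for interpreting its results. The useful table and the decoy tables have the same low-order moments. They can be told apart only after some complete outcome of the panel has been seen many times.

### 4.2 Observations with Few States

Let $\alpha^*(c)$ be the supremum of all $\alpha$ for which regret $\mathrm{poly}(D)\,T^{1-\alpha}$ is achievable in the unrestricted model.

**Theorem 3.** *Fix any $X\ge2$ and $A\ge2$. As $c\to0$,*

$$\alpha^*(c)=\big(1+O_{A,X}(\sqrt c)\big)\,\frac{c\,A}{(A-1)\log X}.$$

### 4.3 A Cap on the Number of Observations

**Theorem 4.** *Consider the unrestricted model with $X\ge A+2$.*

*(a) If $1\le k\le m$ and $T\le(D/m)^k/8$, the minimax regret is at least $q^kT/(4A)-4$.*

*(b) Let $m=m(D)$. Constants $C,\alpha>0$ such that the minimax regret is at most $CD^CT^{1-\alpha}$ for all $D,T$ exist if and only if $\sup_D\min\{m,D/m\}<\infty$.*

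For example, a cap of $D/100$ allows polynomial regret, whereas a cap of $\sqrt D$ does not.

## 5 Illustrative Results

Take two treatments and tests that cost at least $c=1/4$, so that $q=1/2$. The Corollary gives the following rates, up to factors $T^{o(1)}$.

| States of each test | $\kappa$ | Minimax regret |
|---|---|---|
| 4, at most 2 of them inconclusive | 1 | $D^{1/3}T^{2/3}$ |
| 6, at most 4 of them inconclusive | 2 | $D^{1/4}T^{3/4}$ |
| 66, unrestricted | 6 | $D^{1/8}T^{7/8}$ |

In each case the average regret of Seq-TOS is small once $T$ exceeds $D$ by a polylogarithmic factor. The bounds of Atan and van der Schaar require $T>(X+1)^D$.

## 6 Conclusions

Observation costs give the general contextual bandit a finite effective dimension, which determines the best regret exponent compatible with polynomial dependence on $D$. Our results concern regret rather than computation: Seq-TOS runs in time $T\cdot D^{O(\log T)}$. The exact exponent remains open under a cap, and in the unrestricted model with few states at a fixed cost.

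## References

- O. Atan and M. van der Schaar. Data-driven online decision making with costly observations. arXiv:1602.03600, 2016.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- N. Cesa-Bianchi, G. Lugosi and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Trans. Inf. Theory*, 2005.
- Q. Chen and R. Al Kontar. Online learning of optimal sequential testing policies. arXiv:2509.03707, 2025.
- D. Foster, S. Kale and H. Karloff. Online sparse linear regression. *COLT*, 2016.
- S. Ghoorchian, E. Kortukov and S. Maghsudi. Online learning with costly features in non-stationary environments. arXiv:2307.09388, 2023.
- R. Greiner, A. Grove and D. Roth. Learning cost-sensitive active classifiers. *Artificial Intelligence*, 2002.
- O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.
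- N. Nisan and A. Wigderson. Hardness vs randomness. *J. Comput. Syst. Sci.*, 1994.
- A. Odeh, T.-H. Huang and H. El Gamal. AFA-BANDIT: Provably near-optimal online multi-feature classification under budget constraints. arXiv:2610.07615, 2026.
- A. Slivkins. Contextual bandits with similarity information. *COLT*, 2011.
- C. Stein. A note on cumulative sums. *Ann. Math. Statist.*, 1946.
- M. Zinkevich, M. Johanson, M. Bowling and C. Piccione. Regret minimization in games with incomplete information. *NIPS*, 2007.
- N. Zolghadr, G. Bartók, R. Greiner, A. György and C. Szepesvári. Online learning with costly features and labels. *NIPS*, 2013.

# Supplementary Material

## A Proof of Theorem 1

Write $\kappa=\kappa_x$, so that $\kappa\ge1$ and $q^{-\kappa}\ge x$.

**Lemma 1.** *Under the hypotheses of Theorem 1, some policy $\pi$ of depth at most $\min\{n,m\}$ satisfies*

$$V^*-V(\pi)\le\frac{2\varepsilon}c,\qquad \sum_{\psi\in\pi}\sqrt{p(\psi)}\le1+n\sqrt{2X\varepsilon^{1-\kappa}/c}.$$

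*Proof.* Define the gap of action $a$ by

$$\Gamma_a(\psi)=\mathbb E\big[\max_b\bar r(b,\phi)-\bar r(a,\phi)\,\big|\,\psi\big].$$

Then $0\le\Gamma_a\le1$ and $\sum_a\Gamma_a\le A-1$. Let $W(\psi)$ be the least expected value of future costs plus final gap, starting from $\psi$. Since stopping is allowed,

$$0\le W\le\min_a\Gamma_a\le B.$$

Take an optimal tree obtained by backward induction, and discard its nodes of probability zero. At a leaf, $W$ is the gap of the chosen action. At an internal node, $W\ge c$. A child reached through a conclusive state has $W=0$ and is therefore a leaf.

Use the potential $f=W-\frac c2(B-W)$, which lies in $[c/2,1]$ at internal nodes. Fix an internal node. Index its children by $j$, with conditional probabilities $p_j$. We claim that some $\theta\in(0,q]$ satisfies

$$\sum_{j\text{ internal}}p_jf_j\le\theta f,\qquad \#\{j\text{ internal}\}\le\theta^{-\kappa}.\tag{1}$$

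Put

$$d=B-W,\qquad U=\sum_{j\text{ internal}}p_jW_j,\qquad Z=\sum_{j\text{ internal}}p_j(B-W_j),\qquad S=W-c-U.$$

The Bellman equation gives $S\ge\sum_{j\text{ leaf}}p_jW_j\ge0$. Using $W-c=qW-cd/B$ and $W=f+cd/2$, we obtain

$$\sum_{j\text{ internal}}p_jf_j=U-\frac c2Z\le qf-\frac c2(d+S+Z).\tag{2}$$

If at most $x$ children are internal, $\theta=q$ satisfies (1). This covers $\mathcal C(X,x)$.

Otherwise $X=x+A$ is large and fewer than $A$ children are leaves. Some action $a$ is then chosen at no leaf child. The sum $\sum_{b\ne a}\Gamma_b$ is

- at least $(A-1)W$ at the parent,
- at most $A-2+W_j$ at a leaf child,
- at most $A-1-W_j$ at an internal child.

Its value at the parent is the average of its values at the children. The internal children have total probability $(U+Z)/B$. Hence

$$(A-1)(B-d)\le A-2+\frac{U+Z}B-U+S.$$

Substituting $1/B-1=1/(A-1)$, $U\le B-c$ and $(A-1)B=A-2+1/A$ gives

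$$\frac c{A-1}\le(A-1)d+S+\frac ZB\le A(d+S+Z).$$

Let $\zeta=c^2/(2A^2)$. The right side of (2) is at most $qf-\zeta\le q(1-\zeta)f$. For $\theta=q(1-\zeta)$, largeness gives $\theta^{-\kappa}\ge x(1+\zeta\kappa)\ge x+A$. This proves (1).

Set $w=1$ at the root, and give each child of $\psi$ the weight $\theta(\psi)w(\psi)$. By (1) and induction, every antichain of internal nodes satisfies $\sum pf/w\le1$ and $\sum w^\kappa\le1$. In particular, it satisfies $\sum p/w\le2/c$.

Obtain $\pi$ by stopping at the first internal node on each path with $w\le\varepsilon$. These nodes have total probability at most $2\varepsilon/c$, and stopping loses at most $1$ at each. Since $w(\psi)\le q^{|\psi|}$, the depth is at most $n$.

The remaining internal nodes have $w>\varepsilon$. Those at any fixed depth satisfy

$$\sum\sqrt p\le\Big(\sum\frac pw\Big)^{1/2}\Big(\sum w\Big)^{1/2}\le\sqrt{2\varepsilon^{1-\kappa}/c}.$$

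Passing to their children multiplies this sum by at most $\sqrt X$. Summing over depths and adding the root proves the lemma. ∎

*Proof of Theorem 1.* Exponential weights with the standard decreasing learning rate has regret at most $2\sqrt{N\log K}$ on any sequence of $N$ loss vectors in $[0,1]^K$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.3). Our estimates lie in $[0,A(n+1)\rho^n]$, because $\binom Dj/\binom mj\le\rho^j$. Each copy rescales its losses by this range.

Set the estimates to zero at times without exploration. By linearity of the recursion, their expectations given the past and $(\phi_t,r_t)$ are $\nu\ell_t$ and $\nu L_t$. The copy at $\psi$ is updated at most $\nu Tp(\psi)$ times in expectation. Jensen's inequality gives, for each fixed option $o$,

$$\mathbb E\sum_t\big(L_t(\psi)-\ell_t(\psi,o)\big)\le2A(n+1)\rho^n\sqrt{\frac{Tp(\psi)\log(A+D)}\nu}.$$

Let $\pi$ be any policy of depth at most $\min\{n,m\}$. The sum $\sum_{\psi\in\pi}\big(L_t(\psi)-\ell_t(\psi,\pi(\psi))\big)$ telescopes along the path of $\phi_t$. It equals $L_t(\emptyset)$ minus the loss of $\pi$ at time $t$. An exploration step has loss at most $2D$. Therefore

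$$\operatorname{Reg}_T\le T\big(V^*-V(\pi)\big)+2\nu DT+2A(n+1)\rho^n\sqrt{\frac{T\log(A+D)}\nu}\;\sum_{\psi\in\pi}\sqrt{p(\psi)}.\tag{3}$$

This argument applies equally to a fixed sequence and its empirical distribution.

Take $\pi$ from Lemma 1. The first two terms are $O(\varepsilon T)$. For the third, use $n=O(\log T)$ and $\rho^n\le\rho\,\varepsilon^{-(\bar\kappa-\kappa)/2}$, together with

$$\sqrt{T/\nu}\;\varepsilon^{(1-\bar\kappa)/2}=\sqrt{TD\varepsilon^{-\bar\kappa}}=\varepsilon T.\qquad∎$$

## B Tools for the Lower Bounds

All costs equal $c$, and the reward is $\mathbf 1\{a=Y\}$ for a label $Y$ that is shown after each decision. We include the algorithm's random seed in its history. Given the history, it then executes a deterministic policy $\pi_t$ at time $t$, and

$$\operatorname{Reg}_T=\mathbb E\sum_t\big(V^*-V(\pi_t)\big)$$

is a sum of nonnegative terms.

**The base model $P_\circ$.** The label is uniform. Independently, each observation *reveals* $Y$ with probability $1-u$, and otherwise shows a uniform noise symbol from $\mathbb Z_x$. Every model with a density relative to $P_\circ$ belongs to $\mathcal C(x+A,x)$.

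A set of observations, or a partial state, is *quiet* if it contains only noise symbols. Put $W_\circ=c/(1-u)$. Each read reveals with probability $1-u$, so for every policy and every $L$,

$$c\sum_{\substack{\psi\text{ quiet and internal}\\|\psi|<L}}P_\circ(\psi)=W_\circ\,P_\circ(\text{a reveal occurs in the first }L\text{ reads}).\tag{4}$$

We perturb $P_\circ$ using two functions of mean zero. On labels, $\chi(1)=1$ and $\chi(2)=-1$. On $\mathbb Z_x$, $s(0)=1$ and $s(1)=-1$. All their other values are zero.

Certain sets of observations will be called *panels*. Given an integer $k$, a decision *touches* a panel $\sigma$ if it reads at least $k$ of its members. Let $N_\sigma$ count the touching times. Suppose that $\Delta,\beta\ge0$ and that every policy satisfies $V^*-V(\pi)\ge\Delta-\beta P(\pi\text{ touches }\sigma)$. Then for every $N\ge0$,

$$\operatorname{Reg}_T\ge\Delta T\,P(N_\sigma\le N)-\beta(N+1).\tag{5}$$

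To see this, keep only the times preceded by at most $N$ touches. They contain at most $N+1$ touches, and they include all $T$ times when $N_\sigma\le N$.

**Lemma 2.** *Consider $G$ disjoint groups of observations, each containing $M$ panels, such that any $k$ observations lie in at most one panel. Suppose that each read reveals $Y$ with conditional probability at least $p_0$. Then*

$$\frac1{GM}\sum_\sigma\mathbb EN_\sigma\le\frac{Tp_0^{-k}}{GM}+\frac{\operatorname{Reg}_T}{cG}.$$

*Proof.* In one decision, let $R$ count the reads up to and including the first reveal, or all reads if none reveals. Call later reads *wasted*. Groups with no wasted read contain at most $\binom Rk$ touched panels in total. Every other group contains at most $M$.

The variable $R$ is dominated by a geometric variable of parameter $p_0$, so $\mathbb E\binom Rk\le p_0^{-k}$. Stopping at the first reveal and playing $Y$ improves the gain by at least $c$ per wasted read. The expected total number of wasted reads is therefore at most $\operatorname{Reg}_T/c$. ∎

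**Lemma 3.** *Let $u=q$, $|\sigma|=k$ and $0<\xi\le1/2$. Define*

$$\frac{dP_\sigma}{dP_\circ}=1+\xi\,\chi(Y)\,\mathbf 1\{\sigma\text{ quiet}\}\,s\Big(\sum_{i\in\sigma}\phi[i]\Big).$$

*If $k\le m$ and $\xi^2\,\mathbb E_\circ N_\sigma\le1/32$, the regret under $P_\sigma$ is at least $\xi q^kT/(Ax)-2/\xi$.*

*Proof.* The likelihood ratio of the feedback from one decision is $1+h$, where $\mathbb E_\circ h=0$, $|h|\le\xi$, and $h=0$ without a touch. Since $-\log(1+h)\le-h+h^2$, the divergence between the two laws of the history is at most $\xi^2\mathbb E_\circ N_\sigma\le1/32$. The inequalities of Pinsker and Markov give

$$P_\sigma(N_\sigma\le\xi^{-2})\ge1-\tfrac18-\tfrac1{32}\ge\tfrac12.$$

Quiet partial states have the same probabilities in both models. At such a state, each label has conditional probability $1/A$ without a touch, and at most $(1+\xi)/A$ with one. Since $W_\circ=B$, (4) shows that every policy has

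$$V(\pi)\le1/A+\xi P_\sigma(\pi\text{ touches }\sigma).$$

Now read $\sigma$, stop at a reveal, and otherwise play the most likely label. This policy has gain $1/A+2\xi q^k/(Ax)$. Apply (5) with $N=\xi^{-2}$. ∎

## C Proof of Theorem 2

All asymptotics in this section are as $T/D\to\infty$.

### C.1 The case $\kappa_x=1$

Take $u=q$ and a large constant integer $Q$. Set

$$k=\Big\lceil\frac{\log(T/D)}{\log(Q(1-q))}\Big\rceil,\qquad G=\Big\lfloor\frac D{kQ}\Big\rfloor,\qquad \xi=\Big(\frac{cG}{64T}\Big)^{1/3}.$$

The assumption on $D$ ensures $G\ge D/(2kQ)$. Hence $\xi=(D/T)^{1/3+o(1)}$, and eventually $D/T\le\xi\le1/2$.

Form $G$ groups of $kQ$ observations. Let the panels be all $k$-subsets of each group, so that $M\ge Q^k$. If the regret under $P_\circ$ exceeds $\xi T$, we are done. Otherwise Lemma 2, with $p_0=1-q$, gives a panel with

$$\mathbb E_\circ N_\sigma\le\frac{2\xi T}{cG}=\frac1{32\xi^2}.$$

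Lemma 3 now gives regret at least $\xi q^kT/(Ax)-2/\xi$. Here $2/\xi=O(\xi^2T)$, and $q^k\ge q(D/T)^{\tau'}$ with $\tau'\to0$ as $Q\to\infty$. Taking $Q$ large proves the claim for $\alpha_x=1/3$.

### C.2 The case $\kappa_x>1$

Here $\alpha_x=\log(1/q)/\log(x/q^2)$. Fix $u\in[q/2,q)$ close enough to $q$ that

$$0<e_0:=B-W_\circ\le\frac1{4A}.$$

Fix $\eta\in(0,1/4)$, sufficiently small in terms of $q$ and $x$, and put $\delta=e_0\eta/2$. An integer $n=\Theta(\log(T/D))$ will be chosen in Step 3. Let $k=\lceil\eta n\rceil$.

**Step 1: the instances.** Put

$$Q=\lceil(2/u)^{1/\eta}\rceil,\qquad M=\lfloor u^{-(n-k)}/2\rfloor,\qquad G=\lfloor D/(nQ)\rfloor.$$

The assumption on $D$ ensures $G\ge D/(2nQ)$.

A word in $[Q]^n$ agrees in at least $k$ positions with at most $2^nQ^{n-k}$ words. Since $Q^k/2^n\ge M$, greedy selection gives $M$ words that pairwise agree in fewer than $k$ positions. Form $G$ groups of observations, each indexed by $[n]\times[Q]$. In each group, these words define $M$ panels of size $n$.

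The first $k$ members of a panel form its *key*. When the panel is quiet, the symbols of its other $n-k$ members form its *cell*. A panel is *live* if it is the only quiet panel in its group. Under $P_\circ$, given that a panel is quiet and given its symbols, it is live with probability at least $1-Mu^{n-k}\ge1/2$.

For a family $b$ of tables $b_\sigma:\mathbb Z_x^{n-k}\to[0,1]$, define

$$h_\sigma=\mathbf 1\{\sigma\text{ live}\}\;s(\text{sum of the key})\;b_\sigma(\text{cell}),\qquad h_g=\sum_{\sigma\text{ in group }g}h_\sigma,$$

$$\frac{dP_b}{dP_\circ}=\prod_{g}\big(1+\chi(Y)h_g\big).$$

At most one panel per group is live, so $|h_g|\le1$. Also, $h_\sigma$ averages to zero over the noise symbol of any one member of its key. This has three consequences.

- **(P1)** $P_b$ is a probability distribution, $Y$ is uniform, and the groups are independent given $Y$.
- **(P2)** If $\psi$ does not touch $\sigma$, then $\mathbb E_\circ[h_\sigma\mid\psi,Y]=0$, and $P_b(\psi,Y=y)$ does not depend on $b_\sigma$.
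- **(P3)** Call $b$ *weak* if all its entries are at most $\delta$. For weak $b$, the law of a group given $Y$ and any partial state is within a factor $(1+\delta)/(1-\delta)\le3$ of the corresponding law under $P_\circ$.

**Step 2: the gains.** We prove three statements. The $o(\cdot)$ terms are uniform in $b$.

(i) *If $b$ is weak, then $V_b^*\le1-W_\circ+o(u^n)$.*

Let $\psi$ be quiet with $j\le2n$ reads, of which $j_g$ lie in group $g$. With $\bar h_g=\mathbb E_\circ[h_g\mid\psi]$,

$$P_b(\psi,Y=y)=\frac{P_\circ(\psi)}A\prod_g\big(1+\chi(y)\bar h_g\big).\tag{6}$$

By (P2), at most $2/\eta$ of the $\bar h_g$ are nonzero, so $\sum_g|\bar h_g|\le e_0$. At most $\binom{2n}k$ panels are touched, and each panel in group $g$ has at least $n-j_g$ unread members. Thus $|\bar h_g|\le\binom{2n}ku^{n-j_g}$.

Expand the product in (6). The terms of degree at least two have total absolute value at most

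$$K_nu^{2n-j},\qquad\text{where }K_n=2^{2/\eta}\binom{2n}k^2.$$

Summing (6) over labels gives, for each action $a$,

$$P_b(\psi)\ge P_\circ(\psi)\big(1-K_nu^{2n-j}\big),\qquad P_b(\psi,Y\ne a)\ge P_\circ(\psi)\big(W_\circ-K_nu^{2n-j}\big).$$

The quiet nodes of a policy at depth $j$ have total $P_\circ$-probability at most $u^j$. Count only the costs and errors at quiet nodes of depth below $2n$. By (4),

$$1-V_b(\pi)\ge W_\circ(1-u^{2n})-2nK_nu^{2n}.$$

For small $\eta$ we have $K_n=O(u^{-n/2})$, which proves (i).

(ii) *If at least a fraction $\gamma/2$ of the entries of some $b_\sigma$ equal $1$, then $V_b^*\ge1-W_\circ+\gamma u^n/(8Ax)-u^{2n}$.*

Consider the following policy, which always stops and plays $Y$ at a reveal. It first reads $\sigma$. If $\sigma$ is quiet, its key sums to $0$, and its table entry is $1$, the policy plays action $1$. Otherwise it reads up to $n$ more observations in the same group, and then acts arbitrarily.

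Only one group is read, so by (6) quiet nodes have the same probabilities as under $P_\circ$. The policy plays action $1$ by the rule above with probability at least $\gamma u^n/(2x)$. At that point no other panel has been touched, so $\bar h_g\ge1/2$. The conditional error probability is therefore at most

$$B-\frac1{2A}\le W_\circ-\frac1{4A}.$$

The arbitrary action is taken with probability at most $u^{2n}$. Adding the costs, which are given by (4), proves (ii).

(iii) *If $b$ is weak except for $b_\sigma$, then every policy satisfies*

$$V_b(\pi)\le1-W_\circ+o(u^n)+3Du^{n-k}P_b(\pi\text{ touches }\sigma).$$

Let $b'$ be $b$ with $b_\sigma$ replaced by zero. By (P2), the non-touching leaves contribute equally to both gains, and the touching probabilities are equal. Pointwise,

$$|P_b-P_{b'}|\le\mathbf 1\{\sigma\text{ quiet}\}\,P_{b'}.$$

At the moment of a touch, $n-k$ members of $\sigma$ are unread. By (P3), under $P_{b'}$ they are all quiet with conditional probability at most $3u^{n-k}$. The realized gain has absolute value at most $D$. Applying (i) to $b'$ proves (iii).

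**Step 3: matching moments and choosing a panel.** Let $J=\lceil(\log x)/\eta\rceil$. Let $\Lambda_0$ be uniform on the points $z_j=j\delta/J$ for $0\le j\le J$. Lagrange interpolation gives coefficients $l_j$ with $F(1)=\sum_jl_jF(z_j)$ for every polynomial $F$ of degree at most $J$.

Obtain $\Lambda_1$ from $\Lambda_0$ by placing mass $\gamma$ at $1$ and subtracting $\gamma l_j$ from the mass at each $z_j$. For a small $\gamma>0$ independent of $n$, this is a probability measure. Its moments up to order $J$ equal those of $\Lambda_0$.

Let $\mathbb P_0$ be the experiment in which all table entries are drawn independently from $\Lambda_0$ before the algorithm is run. These tables are weak. If the expected regret under $\mathbb P_0$ exceeds $u^nT$, then (8) below already holds. Assume that it does not.

By (P3), Lemma 2 applies with $p_0=(1-u)/3$. Averaging it over the tables gives a fixed panel $\sigma$ such that, for large $n$,

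$$\mathbb E_0N_\sigma\le2nQ\Big(4(up_0)^{-k}+\frac1c\Big)\frac{u^nT}D\le\frac N8,\qquad N:=e^{C_1\eta n}\,\frac{u^nT}D.$$

Put $\lambda=3u^{n-k}x^{-(n-2k)}$. For large $n$,

$$N\lambda\le e^{C_2\eta n}\,(u^2/x)^n\,T/D.$$

The constants $C_1,C_2$ depend only on $q$ and $x$. We now choose

$$n=\Big\lceil\frac{\log(T/D)}{\log(x/u^2)-(C_2+1)\eta}\Big\rceil.\tag{7}$$

Then $N\lambda\le e^{-\eta n}$. Also $N\ge1$ for small $\eta$ and large $n$.

Let $\mathbb P_1$ be the same experiment as $\mathbb P_0$, except that the entries of $b_\sigma$ are drawn independently from $\Lambda_1$.

**Step 4: the useful panel goes unnoticed.** For the analysis, enlarge the history by recording all of $\phi_t$ at the end of each time that touches $\sigma$. Such a time *hits* the cell $z$ if $\sigma$ is quiet with cell $z$. Let $\mathcal E$ be the event that $N_\sigma\le N$ and no cell is hit more than $J$ times.

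At the moment of a touch, $n-k$ members of $\sigma$ are unread, and at least $n-2k$ of them lie outside the key. By (P3), under $\mathbb P_0$ the conditional probability of hitting any specified cell is at most $\lambda$. Take a union bound over cells and over $(J+1)$-subsets of the first $\lfloor N\rfloor$ touches. For large $n$,

$$\mathbb P_0(\mathcal E^c)\le\tfrac18+x^n(N\lambda)^{J+1}\le\tfrac18+e^{-\eta n}\le\tfrac14.$$

Fix the seed and all tables other than $b_\sigma$. The probability of an enlarged history is a product over times.

- A non-touching time contributes $P_b(\psi_t,Y_t)$, which does not depend on $b_\sigma$ by (P2).
- A touching time contributes $P_b(\phi_t,Y_t)$. This is affine in the entry of the cell that was hit, if any, and involves no other entry of $b_\sigma$.

For a history in $\mathcal E$, the product therefore has degree at most $J$ in each entry of $b_\sigma$. The entries are independent and their moments match, so

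$$\mathbb P_1(\mathcal E)=\mathbb P_0(\mathcal E)\ge\tfrac34.$$

**Step 5: the regret.** By Chebyshev's inequality, the hypothesis of (ii) holds with $\mathbb P_1$-probability $1-o(1)$. With probability at least $1/2$ it holds together with $N_\sigma\le N$.

For tables that satisfy this hypothesis, (ii) and (iii) allow us to apply (5) with $\Delta=\gamma u^n/(16Ax)$ and $\beta=3Du^{n-k}$. For other tables the regret is nonnegative. The expected regret under $\mathbb P_1$ is thus at least

$$\frac{\gamma u^nT}{32Ax}-6Du^{n-k}N=\frac{\gamma u^nT}{32Ax}-6e^{C_1\eta n}u^{2n-k}T.$$

For small $\eta$ the last term is $o(u^nT)$. In all cases, some instance has

$$\operatorname{Reg}_T=\Omega(u^nT).\tag{8}$$

By (7), $u^n\ge u(D/T)^{\alpha'}$, where

$$\alpha'=\frac{\log(1/u)}{\log(x/u^2)-(C_2+1)\eta}.$$

Choose $u$ close to $q$ and $\eta$ small so that $\alpha'<\alpha_x+\tau$. The constant in (8) is absorbed once $T/D$ is large. ∎

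## D Proof of Theorem 3

Theorem 1 with $x=X$ gives $\alpha^*(c)\ge\alpha_X\ge(1-O(c))\,c/(B\log X)$. The case $T\le D$ is covered by making no observations. It remains to prove the converse.

**Construction.** To *share* a digit of $\mathbb Z_X$ among several observations, draw their states uniformly subject to their sum being that digit. An incomplete sharing carries no information about the digit.

Let $k=\lceil c^{-1/2}\rceil$, and encode labels by $d=\lceil\log_XA\rceil$ digits. Take $c$ small enough that $2kdc\le B/2$. Consider the auxiliary problem of guessing a uniform label whose digits can be bought at price $2kc$ each. Let $H$ be its optimal value of

$$P(\text{correct})-1/A-\mathbb E[\text{cost}].$$

Then $B/2\le B-2kdc\le H\le B$. Put $\omega=kc/H\le1/2$.

Take $n$ independent blocks. Block $j$ has a Bernoulli$(\omega)$ flag $F_j$, shared among $k$ observations. It also has an independent uniform label $y_j$, each digit of which is shared among $2k$ observations.

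The label $Y$ is that of the first block with $F_j=1$. If all flags are zero, $Y$ is the value of a table at the string of flag shares. The table has $X^{(k-1)n}$ independent uniform entries, drawn before play begins. Let $n$ be the least integer with $X^{(k-1)n}\ge2T$. Then $D=nk(1+2d)=O(\log T)$.

**The oracle.** Read the flags in order. At the first flag equal to $1$, use the optimal auxiliary strategy on that block. If there is none, use the table. Each block that is reached contributes $-kc+\omega H=0$ relative to guessing. Hence

$$V^*\ge1/A+B(1-\omega)^n.$$

**The learner.** Show the learner the whole state vector and $Y$ after each decision. Let $\mathcal F$ be her information when she acts, and put

$$e_j=\max_aP(y_j=a\mid\mathcal F)-1/A\in[0,B].$$

Let $\mathcal S$ be the event that all flags are zero and the string of flag shares has appeared before. Given $\mathcal F$, the flags and block labels remain independent, and unseen table entries remain uniform. Therefore

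$$P(a_t=Y)-\frac1A\le\sum_j\mathbb E[F_je_j]+B\,P(\mathcal S).$$

We claim that $\mathbb E[F_je_j]$ is at most the expected cost paid in block $j$. Consider the first sharing in that block which the learner completes.

- If there is none, then $e_j=0$.
- If it is a label digit, she has paid at least $2kc$, and $F_j$ still equals $1$ with probability $\omega$. The expected benefit is at most $\omega B\le2kc$.
- If it is the flag, she pays $kc$ for it, and it equals $1$ with probability $\omega$. In that case her later completions in the block form a randomized strategy for the auxiliary problem. The net expected benefit is at most $-kc+\omega H=0$.

This proves the claim. Her expected gain at each time is thus at most $1/A+B\,P(\mathcal S)$, and

$$P(\mathcal S)\le T(1-\omega)^nX^{-(k-1)n}\le\tfrac12(1-\omega)^n.$$

For some table, the regret is at least $\frac B2T(1-\omega)^n$. Since $D=O(\log T)$, it follows that

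$$\alpha^*(c)\le\frac{-\log(1-\omega)}{(k-1)\log X}=\big(1+O_{A,X}(\sqrt c)\big)\frac c{B\log X}.\qquad∎$$

## E Proof of Theorem 4

(a) Use the base model with $x=2$ and $u=q$, and let every $k$-set of observations be a panel. A decision touches at most a fraction $\binom mk/\binom Dk\le(m/D)^k$ of the panels. Some panel therefore has $\mathbb E_\circ N_\sigma\le1/8$. Apply Lemma 3 with $\xi=1/2$.

(b) Suppose that $\min\{m,D/m\}\le m_0$ for all $D$. For $T\le D$, making no observations gives regret at most $D$. For $T>D$ and $D/m\le m_0$, Theorem 1 applies with $\rho\le em_0$. For $m\le m_0$, use (3) with $n=m$, $\nu=T^{-1/3}$ and an optimal policy, which has at most $2X^{m_0}$ nodes. This gives regret $\mathrm{poly}(D)\,T^{2/3}$.

Conversely, suppose that $m\to\infty$ and $D/m\to\infty$ along a sequence of values of $D$. Take $k=m$ and $T=\lfloor(D/m)^m/8\rfloor$ in part (a). Then $\log T\sim m\log(D/m)$. Both $m$ and $\log D=\log m+\log(D/m)$ are $o(\log T)$. The minimax regret is therefore at least $T^{1-o(1)}$ while $D=T^{o(1)}$, which rules out every bound $CD^CT^{1-\alpha}$. ∎
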